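# Sums of Composed Triangle Waves Reach Exponential Accuracy on No Smooth Functions but Parabolas and Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network that adds up composed triangle waves approximates $x^2$ with an error exponentially small in its depth. Milkert, Hyde and Laine made the triangles trainable in order to reach other functions. We determine which smooth functions keep the exponential rate, even when each triangle may be replaced by an arbitrary piecewise linear map. In the uniform norm, only parabolas do: for every other $C^3$ function, the best error at size $n$ has order exactly $n^{-3}$. The original triangles do not converge to such a function at all, but one extra parameter per layer attains the optimal order. In $L^p$ with $p<\infty$, which includes the mean squared error, exactly one more family of $C^4$ functions admits exponential accuracy: the logarithms. It follows that $k$ blocks in parallel approximate every polynomial of degree $k+1$ exponentially well in $L^p$.

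## 1. Introduction

Depth lets a ReLU network create exponentially many linear regions. These regions reduce the error only if the network can place the right linear function on each of them. The standard example in which it can is Yarotsky's (2017) approximation of $x^2$, where each layer folds a scalar signal with a triangle function and a running sum collects the resulting waves.

Milkert, Hyde and Laine (2025) turn this example into a trainable four-neuron block by moving the peaks of the triangles. They fit targets such as $x^3$, $\sin$ and $\tanh$, with exponential accuracy as the goal. They also note that their family is not dense, and they ask for a dense one that deep networks represent efficiently.

This suggests a question. *If the folding shapes and the summation weights can be chosen freely, and chosen anew for each accuracy, which smooth functions can be approximated at an exponential rate?* We prove the following:

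- In the uniform norm, the answer is the parabolas. Every other $C^3$ function has best error $\Theta(n^{-3})$ at size $n$ (Section 4.1).
- On those functions the original triangles have an error floor independent of depth. Letting the second leg of each triangle stop above zero gives a dense family that attains the optimal order (Sections 3 and 4.1).
- In $L^p$, the answer among $C^4$ functions is the parabolas and the logarithms (Section 4.2).
- In $L^p$, two parallel blocks are exponentially accurate on $x^3$, while one block is only polynomially accurate (Section 5).

The lower bounds place no restriction on the weights. They concern networks that pass a single scalar from fold to fold, so they cover the pretraining phase of Milkert et al. but not the later phase in which all weights are released. Section 6 lists what remains open.

## 2. Related Work

### 2.1 Function Approximation

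Telgarsky (2015) used composed triangles to separate deep networks from shallow ones. Yarotsky (2017) summed them to obtain $x^2$, and composed several such sums to obtain products and polynomials. Daubechies et al. (2022) observed that many rough functions of the Takagi class are also approximated exponentially well by a single sum.

Després and Ancellin (2020) represent all polynomials using several composition maps per step. Huybrechs (2025) asks how special $x^2$ is, and reaches monomials, exponentials and trigonometric functions through a richer unfolding step. All of these constructions for non-quadratic smooth targets use more than one scalar fold with a running sum.

### 2.2 Rigidity of Triangle Sums

The closest results say that an exact infinite sum, if smooth, must be quadratic. He, Li and Xu (2021, Theorem 3.2) prove this in $C^3$ for the symmetric triangle with arbitrary coefficients. Milkert et al. prove it for twice differentiable sums of asymmetric triangles under their rule for the coefficients. Huang and Zhang (2026) prove it in $C^3$ for the iterates of one arbitrary piecewise linear map with geometric coefficients.

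These theorems give no error bound for a non-quadratic target when the network may change with the accuracy. Theorem 4.1 gives the sharp bound, with a different map in every layer, and it implies both $C^3$ results. Theorem 4.2 shows that quadratic rigidity fails for approximation in $L^p$ and identifies all the smooth exceptions.

### 2.3 Borrowed Techniques

Our uniform lower bound adapts the counting quasimorphisms of Brooks (1981), in the form of Epstein and Fujiwara (1997) that counts disjoint copies of a pattern. Bardakov, Shpilrain and Tolstykh (2005) used quasimorphisms in a similar spirit against products of palindromes.

Our $L^p$ arguments are continuous relatives of Lempel–Ziv copying (Ziv and Lempel, 1977) and of substring counting for grammars (Charikar et al., 2005). Computing logarithms by repeated square roots goes back to Briggs (1624). Hiding jumps in a set of small measure is standard; see Lu et al. (2021).

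## 3. Block and Chain Construction

### 3.1 Truncated Triangles

For $0<a<1$ and $0\le b<1$, define
$$T_{a,b}(w)=\frac wa-\Big(\frac1a+\frac{1-b}{1-a}\Big)(w-a)_+ .$$
Its graph joins $(0,0)$, $(a,1)$ and $(1,b)$. A **block** of depth $d$ is a function on $[0,1]$ of the form
$$F=A+\sum_{i=1}^d s_iW_i,\qquad W_i=T_{a_i,b_i}\circ W_{i-1},\tag{1}$$
where $A$ and $W_0:[0,1]\to[0,1]$ are affine and the $s_i$ are arbitrary. The block is **full** if every $b_i=0$.

On their input interval, the networks that Milkert et al. pretrain are full blocks, with or without their differentiability rule. Allowing $b_i>0$ changes only the outgoing weight of the second triangle neuron, so the four-neuron wiring stays the same.

### 3.2 Arbitrary Folding Shapes

The lower bounds hold for a larger class. A **chain** of depth $d$ is a function
$$F=\sum_{i=1}^d\Phi_i\circ W_{i-1},\qquad W_0(x)=x,\qquad W_i=T_i\circ W_{i-1},\tag{2}$$
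where $T_i,\Phi_i:\mathbb R\to\mathbb R$ are continuous and piecewise linear. Let $B_i$ be the set of points where $T_i$ or $\Phi_i$ bends. The **size** of the chain is $\sum_i|B_i|$, which counts one ReLU neuron per bend. A block of depth $n$ is a chain of size at most $n$.

Write $E_n(f)_p$ for the infimum of $\|F-f\|_{L^p[0,1]}$ over chains of size at most $n$. Write $E_n^\triangle(f)_p$ for the infimum over blocks of depth $n$. Then $E_n\le E_n^\triangle$.

## 4. Results for One Block

### 4.1 Uniform Error

**Theorem 4.1.** *Let $f\in C^3[0,1]$ satisfy $|f'''|\ge\mu>0$ on an interval of length $\ell$. Then*
$$\frac{\mu\ell^3}{432(2n+1)^3}\le E_n(f)_\infty\le E_n^\triangle(f)_\infty\le\frac{(16+o(1))\|f'''\|_\infty}{n^3}.$$
*Every full block, whatever its depth, has uniform error at least $\mu\ell^3/(432\cdot6^3)$.*

In particular, blocks are dense in $C[0,1]$. No other folding shapes improve on them by more than a constant factor for such a target. For $x^3$, no full block has uniform error below $1/15552$.

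The obstruction is orientation. A continuous scalar signal can cross a range twice in the same direction only by crossing it backwards in between, and a backward crossing reverses the sign of third differences. We count disjoint intervals with a large positive third difference and subtract the count for negative ones. Each neuron changes this total by at most 2, however many linear regions it creates. Uniform error $\varepsilon$ forces a total of order $\varepsilon^{-1/3}$. The proofs are in Appendices A.2 and A.3.

### 4.2 Mean Error

In $L^p$, the backward crossing can be squeezed into a set of negligible measure. Two layers can then copy part of a graph without reflecting it, while rescaling the input and adding an affine function. The identity $\log(Lx)=\log x+\log L$ has exactly this form.

Call $f$ **exceptional** if it is a polynomial of degree at most two, or if $f=A+c\log|x-z|$ with $A$ affine and $z\in\mathbb R\setminus[0,1]$.

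**Theorem 4.2.** *Let $f\in C^4[0,1]$ and $1\le p<\infty$.*

*(a) If $f$ is exceptional, then $E_n^\triangle(f)_p=O(2^{-n})$.*

*(b) Otherwise there is $c_f>0$ such that, for all $n,d\ge1$, every chain of size at most $n$ and depth $d$ satisfies*
$$\|F-f\|_p\ge c_f\big(n\min(n,d)\big)^{-4}.$$
*In particular, $E_n(f)_p\ge c_fn^{-8}$.*

*(c) If $f''$ has no zeros, then $E_n^\triangle(f)_p=O(n^{-4})$. Chains of size $n$ and depth $O(\log n)$ achieve the same order.*

Parts (a) and (b) classify the targets with exponential accuracy. Parts (b) and (c) show that, for non-exceptional targets with nonvanishing $f''$, the exponent at logarithmic depth is exactly 4. The proofs are in Appendices A.4 and A.5.

## 5. Extension to Parallel Blocks

Milkert et al. also add blocks together, for example using two of them to fit $x^3-x$. With truncated triangles, a second block changes the rate for this target from polynomial to exponential.

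**Theorem 5.1.** *Let $k\ge1$ and $1\le p<\infty$. Every polynomial of degree at most $k+1$ is within $O(2^{-n/k})$ in $L^p[0,1]$ of a sum of $k$ blocks of depth $n$.*

Each block approximates a logarithm, and a linear combination of their Taylor series isolates the polynomial (Appendix A.6). No block feeds into another, so no multiplication gate is used.

## 6. Concluding Remarks

Among smooth functions, a scalar fold with a running sum is exponentially accurate only for parabolas in the uniform norm, and only for parabolas and logarithms in the mean. Truncated triangles attain both exponential rates and the optimal uniform order for every other smooth target. Our $L^p$ constructions use very steep triangles, and we make no claim that gradient descent finds them.

Two questions remain open. We have not determined the $L^p$ exponent at unrestricted depth, which lies between 4 and 8 for non-exceptional targets with nonvanishing $f''$. We also do not know whether a fixed number of parallel blocks can approximate $x^3$ exponentially well in the uniform norm.

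## A. Constructions and Theory

### A.1 Terminology

Intervals are closed, and we call them *disjoint* when their interiors are disjoint. Constants in $O(\cdot)$ and $\asymp$ may depend on the target, but not on the network.

The *tails* of a chain are
$$H_d=0,\qquad H_{i-1}=\Phi_i+H_i\circ T_i,$$
so that $F=H_0$.

We define finite sets $X_0\subset\dots\subset X_d$ inductively, and call the intervals between consecutive points of $X_i$ the *level-$i$ regions*. Put $X_0=\{0,1\}$. To form $X_i$, take each level-$(i-1)$ region on which $W_{i-1}$ is nonconstant, and add its points with $W_{i-1}(x)\in B_i$. The new points are the *cuts of level $i$*. By induction, on every level-$i$ region,
$$W_i\text{ is affine}\qquad\text{and}\qquad F=\text{affine}+H_i\circ W_i.\tag{3}$$

### A.2 Necessary Conditions for Uniform Accuracy

Fix $\delta>0$ and a continuous function $G$. Call the interval $[y,y+3t]$ *positive* if
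$$G(y+3t)-3G(y+2t)+3G(y+t)-G(y)>\delta,$$
and *negative* if this third difference is less than $-\delta$.

For $u\le v$, let $N^+(G;u,v)$ be the largest number of disjoint positive intervals in $[u,v]$, and define $N^-$ likewise. Both are finite by uniform continuity. Set
$$q(G;u,v)=N^+(G;u,v)-N^-(G;u,v),\qquad q(G;v,u)=-q(G;u,v).$$

**Lemma A.1.** *(i) For $u,v,w$ in any order,*
$$|q(G;u,w)-q(G;u,v)-q(G;v,w)|\le1.$$
*(ii) If $G=A+H\circ\phi$ on $[u,v]$ with $A$ and $\phi$ affine, then $q(G;u,v)=q(H;\phi(u),\phi(v))$.*

*Proof.* (i) Suppose first that $u\le v\le w$. At most one member of a disjoint family has $v$ in its interior. Hence, for each sign,
$$N^\pm(G;u,w)-N^\pm(G;u,v)-N^\pm(G;v,w)\in\{0,1\}.$$
Subtracting gives the bound. The other orders follow because $q(G;u,v)+q(G;v,w)+q(G;w,u)$ is alternating in $u,v,w$.

(ii) Third differences vanish on $A$. An increasing $\phi$ preserves their signs. A decreasing $\phi$ reverses both their signs and the order of the endpoints. If $\phi$ is constant, both sides are zero. ∎

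**Lemma A.2.** *A chain of size $n$ satisfies $|q(F;u,v)|\le2n$ for all $u,v$.*

*Proof.* For any real $u<v$, subdivide $[u,v]$ at the $r\le|B_i|$ points of $B_i$ in its interior, giving $u=y_0<\dots<y_{r+1}=v$. By Lemma A.1(ii),
$$\sum_{j=0}^r q(H_{i-1};y_j,y_{j+1})=\sum_{j=0}^r q\big(H_i;T_i(y_j),T_i(y_{j+1})\big).$$
Applying Lemma A.1(i) $r$ times on each side yields
$$\big|q(H_{i-1};u,v)-q\big(H_i;T_i(u),T_i(v)\big)\big|\le2|B_i|.$$
By antisymmetry this holds for all $u,v$. Apply it for $i=1,\dots,d$, and use $H_d=0$. ∎

**Lemma A.3.** *If a full block $F$ has no negative interval in $[u,v]\subset[0,1]$, then $N^+(F;u,v)\le5$.*

*Proof.* We use the following observation. Let $K,K'\subset[u,v]$ each lie in a level-$i$ region. Suppose $W_i$ runs in opposite directions on them and $W_i(K')\subset W_i(K)$. Then $K'$ contains no positive interval, since by (3) it would produce a negative one in $K$.

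If $(u,v)$ contains no cut, then $F$ is affine there and we are done. Otherwise let $c$ be a cut of least level $j$ in $(u,v)$. It is the only cut of that level there, and $W_j(c)=1$. Since full triangles send both 0 and 1 to 0, we have $W_i(c)=0$ for all $i>j$.

If $(c,v)$ contains no cut, then $F$ is affine on it. Otherwise let $c'$ be its cut of least level $i>j$. Then $W_i$ rises affinely from 0 to 1 on $[c,c']$ and falls affinely within $[0,1]$ on $[c',v]$. By the observation, $[c',v]$ contains no positive interval.

If $i=d$, then $F$ is affine on $[c,c']$. If $i<d$, a cut $c''$ splits $[c,c']$ into two parts that $W_{i+1}$ maps onto $[0,1]$ in opposite directions. Neither part contains a positive interval.

The same argument applies to the left of $c$. So there are at most five points such that every positive interval in $[u,v]$ has one of them in its interior. ∎

**Proof of the lower bounds in Theorem 4.1.** After a change of sign, $f'''\ge\mu$ on an interval $[u,v]$ of length $\ell$. Put $\varepsilon=\|F-f\|_\infty$, which is positive because $F$ is piecewise linear, and take $\delta=8\varepsilon$.

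Every third difference of $F$ with step $t$ in $[u,v]$ is at least $\mu t^3-8\varepsilon$. So $[u,v]$ contains no negative interval. Lemmas A.2 and A.3 now give $N^+(F;u,v)<M$, with $M=2n+1$ for a chain and $M=6$ for a full block.

Divide $[u,v]$ into $M$ equal parts. One part is not positive, so
$$\mu\Big(\frac{\ell}{3M}\Big)^3-8\varepsilon\le8\varepsilon.$$
This gives $\varepsilon\ge\mu\ell^3/(432M^3)$. ∎

### A.3 Sufficiency for Uniform Accuracy

A *mirror step* extends a function $G$ from $[\alpha,L]$ to $[\alpha,L+r]$ by
$$G(L+t)=G(L-\lambda t)+\sigma t,\qquad0\le t\le r,$$
where $\lambda>0$, $\lambda r\le L-\alpha$ and $\sigma\in\mathbb R$. This is an asymmetric version of the unfolding in Huybrechs (2025).

Let $\mathcal M_d$ be the set of functions obtained from an affine function on an interval by at most $d$ mirror steps. It is closed under restriction to initial segments, since final steps can be dropped or shortened.

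**Lemma A.4.** *If $G\in\mathcal M_d$ and $\phi$ maps $[0,1]$ affinely into the domain of $G$, then $G\circ\phi$ is a block of depth $d$.*

*Proof.* We show by induction that $G$ has the form (1), with $W_0$ the increasing affine map of its domain onto $[0,1]$. Take $\alpha=0$, and let $\widetilde G$ extend $G$ by one step. With $\tau(x)=x-(1+\lambda)(x-L)_+$, we have
$$\widetilde G(x)=G(\tau(x))+\frac{\sigma}{1+\lambda}\big(x-\tau(x)\big),\qquad\frac{\tau(x)}L=T_{a,b}\Big(\frac x{L+r}\Big),$$
where $a=L/(L+r)$ and $b=1-\lambda r/L$. Thus the step adds one layer in front. Composing with $\phi$ changes only $A$ and $W_0$, and unused layers get $s_i=0$. ∎

Fix $h>0$. An *arc* of order $k$ is a continuous function on an interval that is affine on each of $k$ equal subintervals, and whose second differences at the interior nodes all equal $h^3$ or all equal $-h^3$. This choice is its *sign*. An arc of order 1 has both signs.

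**Lemma A.5.** *Suppose $G$ ends at $L$ with an arc of order $k$. Let $R$ be an arc of the same sign on $[L,L+r]$, with $R(L)=G(L)$. Appending $R$ takes one mirror step if its order is at most $k$, and two if its order is $2k$.*

*Proof.* Let $R$ have order $k'\le k$. Choose $\lambda$ so that $t\mapsto L-\lambda t$ maps $[0,r]$ onto the last $k'$ subintervals of the final arc of $G$. Then $R(L+t)$ and $G(L-\lambda t)$ have the same nodes and second differences, and they agree at $t=0$. They therefore differ by $\sigma t$ for some $\sigma$. An arc of order $2k$ is appended one half at a time. ∎

**Proof of the upper bound in Theorem 4.1.** Normalize so that $\|f'''\|_\infty=1$, and continue $f$ beyond 1 with constant second derivative. Start at $x_0=0$. Given $x_j$, put $c_j=f''(x_j)$ and $x_{j+1}=x_j+r_j$, where:

- if $|c_j|<h$, then $k_j=1$ and $r_j=h$;
- otherwise $k_j$ is the largest power of two with $k_j^2\le|c_j|/h$, and $r_j=k_j\sqrt{h^3/|c_j|}$.

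In both cases $h/2<r_j\le h$.

On $[x_j,x_{j+1}]$, let $P_j$ be the quadratic with $P_j''=c_j$ that agrees with $f$ at both ends. Let $F$ interpolate $P_j$ linearly on $k_j$ equal subintervals. Then $F$ is an arc of order $k_j$, and
$$|F-f|\le|F-P_j|+|P_j-f|\le\frac{|c_j|r_j^2}{8k_j^2}+\frac{hr_j^2}8\le\frac{h^3}4.$$

We have $|c_j|<4k_j^2h$ and $|c_{j+1}-c_j|\le h$, so $k_{j+1}\le2k_j$. If $k_{j+1}\ge2$, then $|c_{j+1}|\ge4h$, so $c_j$ and $c_{j+1}$ have the same sign. By Lemma A.5, each arc after the first costs at most two steps. The first is built by doubling in $\log_2k_0=O(\log(1/h))$ steps.

By Lemma A.4, the restriction of $F$ to $[0,1]$ is a block of depth at most $4/h+O(\log(1/h))$. Take $h=(4+o(1))/n$. ∎

### A.4 Necessary Conditions for Accuracy in the Mean

Where $f''\ne0$, define $\kappa=f'''/|f''|^{3/2}$. This quantity is unaffected by adding an affine function or by an increasing affine change of variable.

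**Lemma A.6.** *If $f\in C^4[0,1]$ is not exceptional, then there is an interval on which neither $f''$ nor $\kappa'$ vanishes.*

*Proof.* Let $U$ be a component of $\{f''\ne0\}$, and put $g=|f''|^{-1/2}$ on $U$. Then $\kappa=\pm2g'$. If $\kappa'$ vanishes throughout $U$, then $g$ is affine and hence bounded. So $f''$ stays away from zero on $U$, which forces $U=[0,1]$. Integrating $f''=\pm g^{-2}$ shows that $f$ is exceptional. ∎

Restricting to such an interval, rescaling it and changing sign affect only constants. So for the rest of this subsection we assume that $f''>0$ and $\kappa'\ne0$ on $[0,1]$.

For $r=2,3$, let $\rho_r$ be the probability density on $[-1,1]$ proportional to $(1-y^2)^r$. For $K=[x-t,x+t]$, define
$$\Lambda_r(G,K)=(-1)^r\int_{-1}^1G(x+ty)\,\rho_r^{(r)}(y)\,dy.$$
This is bounded in absolute value by a constant times the mean of $|G|$ on $K$. Integration by parts shows that it vanishes on affine functions, and that
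$$\Lambda_r(f,K)=t^rf^{(r)}(\xi_r)\quad\text{for some }\xi_r\in K.\tag{4}$$

**Lemma A.7.** *Consider disjoint intervals $K\subset[0,1]$ of length at least $h/2$. Suppose that, for each of $r=2,3$, their values $\Lambda_r(f,K)$ agree to within $O(h^4)$. If $h$ is small enough, there are $O(1)$ such intervals.*

*Proof.* Take two of them, with centers $x,x'$ and half-lengths $t,t'\ge h/4$. By (4), their values of $\Lambda_2$ have orders $t^2$ and $t'^2$. Hence $t\asymp t'$.

Their values of $\Lambda_3$ are $O(t^3)$, so their ratios $\Lambda_3/\Lambda_2^{3/2}$ differ by $O(h^4/t^3)=O(t)$. By (4), these ratios equal $\kappa(x)+O(t)$ and $\kappa(x')+O(t)$. Since $|\kappa'|$ is bounded below, $|x-x'|=O(t)$.

Thus all the intervals have length comparable to $t$ and lie within $O(t)$ of $x$. Disjointness bounds their number. ∎

We also use the well-separated pair decomposition of Callahan and Kosaraju (1995), on the line and with separation 4. *For every finite $P\subset\mathbb R$ there are $O(|P|)$ pairs $(U_j,V_j)$ of disjoint nonempty subsets of $P$ with two properties. Any two distinct points of $P$ lie one in $U_j$ and one in $V_j$ for some $j$. The sets $U_j$ and $V_j$ lie in two intervals of a common length $2r_j$ at distance at least $4r_j$.*

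Let $Q_j$ be the gap between $U_j$ and $V_j$. An interval with one endpoint in each set contains $Q_j$ and has length at most $2|Q_j|$.

Now fix a chain $F$ of size at most $n$ and depth $d$. Put $\varepsilon=\|F-f\|_1>0$ and $h=\varepsilon^{1/4}$. We may assume that $h$ is small, since otherwise Theorem 4.2(b) is immediate.

Call $x$ *good* if $|F-f|$ has mean at most $4\varepsilon$ on every subinterval of $[0,1]$ containing $x$. The Hardy–Littlewood weak-type inequality holds on the line with constant 2, so the good points have measure at least $1/2$. Moreover,
$$F\text{ is not affine on any interval of length}\ge h\text{ containing a good point.}\tag{5}$$
Otherwise $\Lambda_2(f,K)=\Lambda_2(f-F,K)=O(h^4)$ on such an interval $K$, contradicting (4).

Call an interval *$i$-admissible* if it lies in a level-$(i-1)$ region, has both endpoints in $X_i$, has length at least $h$, and contains a good point.

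**Lemma A.8.** *For each $i$, a disjoint family of $i$-admissible intervals has $O(n)$ members.*

*Proof.* Let $P_i=W_{i-1}(X_i)$. Then $P_1\subset\{0,1\}\cup B_1$ and $P_i\subset T_{i-1}(P_{i-1})\cup B_i$. Hence $|P_i|\le n+2$.

On an $i$-admissible interval $K$, the map $W_{i-1}$ is affine, and it is nonconstant by (3) and (5). Its image has distinct endpoints in $P_i$. Classify $K$ by a pair $(U_j,V_j)$ separating these endpoints and by the direction of $W_{i-1}$ on $K$. This gives $O(n)$ classes.

Within one class, let $K'\subset K$ be the preimage of $Q_j$. Then $|K'|\ge|K|/2$, so $|F-f|$ has mean at most $8\varepsilon$ on $K'$. By (3), the value $\Lambda_r(F,K')$ depends only on $H_{i-1}$, $Q_j$ and the direction. It is therefore the same throughout the class.

Consequently the values $\Lambda_r(f,K')$ agree to within $O(\varepsilon)=O(h^4)$. By Lemma A.7, the class has $O(1)$ members. ∎

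**Proof of Theorem 4.2(b).** Let $D_i$ be the set of good points outside $X_d$ whose level-$(i-1)$ region has length at least $h$ and whose level-$i$ region has length less than $h$. Since $F$ is affine on level-$d$ regions, (5) shows that the $D_i$ cover all good points outside $X_d$. A set $D_i$ is empty unless $B_i$ is nonempty, so at most $\min(n,d)$ of them are nonempty.

To bound $|D_i|$, take each level-$(i-1)$ region of length at least $h$ and group its level-$i$ regions from left to right. Close a group as soon as its length reaches $h$, and attach any remainder to the last group.

In each group, the regions shorter than $h$ have total length less than $3h$. Indeed, those before the closing region, the closing region if it is short, and the remainder each contribute less than $h$. Every group that meets $D_i$ is $i$-admissible. So Lemma A.8 gives $|D_i|=O(nh)$.

Summing over $i$ gives $1/2\le O(hn\min(n,d))$. Since $\|F-f\|_p\ge\varepsilon=h^4$, the bound follows. ∎

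### A.5 Sufficiency for Accuracy in the Mean

A *copy step* extends $G$ from $[\alpha,L]$ to $[\alpha,L+r]$ by
$$G(L+t)=G(y+\lambda t)+A(t),\qquad0<t\le r,$$
where $\lambda>0$, $[y,y+\lambda r]\subset[\alpha,L]$ and $A$ is affine. The result may jump at $L$.

**Lemma A.9.** *For $p<\infty$, a function built from an affine function by $m$ copy steps is an $L^p$ limit of members of $\mathcal M_{2m}$.*

*Proof.* A copy step with fixed parameters is continuous on $L^p$. By induction, it suffices to approximate one copy step applied to some $G\in\mathcal M_j$ by two mirror steps.

Let $\eta>0$ and $\nu=(L-y)/\eta$. The first mirror step is
$$G_\eta(L+t)=G(L-\nu t)+A(0)\,t/\eta,\qquad0\le t\le\eta.$$
These values are bounded independently of $\eta$.

The second step has ratio $\lambda/\nu$ and length $r$. It reflects only the piece just added, because $\lambda r/\nu\le\eta$. It gives
$$G_\eta(L+\eta+t)=G(y+\lambda t)+A(0)+\Big(\sigma-\frac{A(0)\lambda}{\nu\eta}\Big)t.$$
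Choose $\sigma$ so that the right side is $G(y+\lambda t)+A(t)$. This is the desired piece shifted by $\eta$. Restrict to $[\alpha,L+r]$ and let $\eta\to0$. ∎

**Lemma A.10.** *For $\theta>0$ and $p<\infty$, we have $E_{2m}^\triangle(\log(1+\theta x))_p\le\theta^24^{-m}/8$.*

*Proof.* Put $\omega=(1+\theta)^{2^{-m}}$, so that $\omega-1\le\theta2^{-m}$. Let $G$ be the piecewise linear interpolant of $\log$ on $[1,1+\theta]$ at the powers of $\omega$. By scaling, its error is the same on every piece, and on $[1,\omega]$ it is at most $(\omega-1)^2/8$.

For each $L=\omega^{2^j}$ with $0\le j<m$, we have $G(x)=G(x/L)+\log L$ on $[L,L^2]$. So $G$ is built from its first affine piece by $m$ copy steps. Apply Lemmas A.9 and A.4. ∎

**Proof of Theorem 4.2(a).** Blocks are closed under scalar multiples, addition of affine functions and the substitution $x\mapsto1-x$. So Lemma A.10 covers all the logarithms. For $x^2$, the full block $x-\sum_{i=1}^n4^{-i}T_{1/2,0}^{\circ i}(x)$ has error at most $4^{-n-1}$ (Yarotsky, 2017). ∎

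**Proof of Theorem 4.2(c).** We build short pieces of $f$ at a few locations and copy them to assemble longer pieces at more locations.

*Comparing two locations.* Extend $f$ slightly beyond 1 as a $C^4$ function with $f''\ne0$. Choose $\gamma>0$ so that $\lambda=\sqrt{f''(x)/f''(y)}\le2$ whenever $|x-y|\le\gamma$.

The function $v\mapsto f(x+v)-f(y+\lambda v)$ has second derivative zero at $v=0$. Its third derivative is $O(|x-y|)$, because $\lambda=1+O(|x-y|)$ and $f'''$ is Lipschitz. Hence, for an affine $A$ depending on $x$ and $y$,
$$f(x+v)=f(y+\lambda v)+A(v)+O(|x-y|v^3).\tag{6}$$

*Choosing the pieces.* For a large integer $N$, put
$$h=1/N,\qquad t_k=2^{-k}h,\qquad\gamma_k=\min(4^kh,\gamma),\qquad k_*=\lceil\log_2N\rceil.$$
The *windows* of generation 0 are the $N$ intervals $[jh,(j+1)h]$ in $[0,1]$. For $k<k_*$, split each window of generation $k$ into quarters. For a quarter starting at $x$, round $x$ down to a multiple $y$ of $\gamma_{k+1}$, and make $[y,y+t_{k+1}]$ a window of generation $k+1$.

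All windows lie in $[0,1+h]$. Generation $k$ has $O(4^{-k}N+1)$ distinct windows, so there are $O(N)$ in total.

*Approximating on the windows.* In generation $k_*$, use tangent lines, whose error is $O(t_{k_*}^2)=O(h^4)$. On each quarter in generation $k<k_*$, use (6), with $f(y+\lambda v)$ replaced by its approximation from generation $k+1$. This is possible because $\lambda t_k/4\le t_{k+1}$.

The error increases by $O(\gamma_{k+1}t_k^3)=O(2^{-k}h^4)$ at this generation. So generation 0 has uniform error $O(h^4)$.

*Realization by a block.* Lay the approximating graphs side by side, starting with generation $k_*$ and ending with generation 0 in its natural order. Each graph takes at most four copy steps. Apply Lemma A.9, and use Lemma A.4 to restrict to the last unit interval. This gives blocks of depth $O(N)$ with $L^p$ error $O(N^{-4})$.

*Realization at logarithmic depth.* Lay out each generation in its own row. For $k<k_*$, let $T_{k+1}$ send each quarter in row $k$ affinely to the part of row $k+1$ that it copies, and let $\Phi_{k+1}$ be the correction $A$ from (6). Let a last layer output the tangent lines. These $k_*+1$ layers have $O(N)$ affine pieces in total.

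Replace each jump by a linear ramp of width $\eta$, and extend the maps by constants outside their rows. The result is a chain of size $O(N)$, bounded uniformly in $\eta$. The copying maps are nonconstant on every quarter, so all but finitely many inputs avoid all jumps. For each such input, the ramps leave the output unchanged once $\eta$ is small. Dominated convergence completes the proof. ∎

### A.6 Error Decay for Parallel Blocks

**Proof of Theorem 5.1.** Constants here may also depend on $k$. Let $P$ be the polynomial, and write $P''(x)=\sum_{r<k}p_rx^r$. For $0<\eta\le1$ and $1\le j\le k$, put
$$\psi_j(x)=-\frac{\log(1+j\eta x)}{(j\eta)^2}.$$
Uniformly on $[0,1]$,
$$\psi_j''(x)=(1+j\eta x)^{-2}=\sum_{r<k}(r+1)(-j\eta x)^r+O(\eta^k).$$
Solve the Vandermonde system
$$\sum_{j=1}^kc_j\,j^r=\frac{p_r}{(r+1)(-\eta)^r},\qquad0\le r<k.$$
Its solution satisfies $c_j=O(\eta^{1-k})$. Therefore $\sum_jc_j\psi_j''=P''+O(\eta)$, and integrating twice gives $P=A+\sum_jc_j\psi_j+O(\eta)$ with $A$ affine.

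Let $m=\lfloor n/2\rfloor$. By Lemma A.10, each $\psi_j$ is within $4^{-m}$ in $L^p$ of a block of depth $n$. Absorbing $A$ into one of the blocks, we obtain a total error of $O(\eta+\eta^{1-k}4^{-m})$. The choice $\eta=4^{-m/k}$ makes this $O(2^{-n/k})$. ∎
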